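# The Price of Partial Convexity in Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature of a coefficient surface in function-on-function regression is conveniently imposed as partial convexity, that is, convexity in each argument, because this leads to linear constraints on Bernstein coefficients. We ask how much statistical accuracy is lost relative to joint convexity. The minimax integrated squared error is determined, up to constants, for bimonotone, partially convex and jointly convex surfaces. The results hold for any number $n$ of subjects, any number $m$ of randomly timed measurements per response curve, and any predictor smoothness $a>1/2$. The two convexity constraints give the same rate exactly when the predictor is no smoother than Brownian motion ($a\le1$) or $m$ is at least of order $n^{\gamma}$, for an explicit $\gamma=\gamma(a)\le 1/6$. The rates contain no logarithmic factors, even at the transition points. They are attained without knowledge of $a$, the predictor covariance or the within-curve error correlation. All linear estimators are shown to be polynomially slower over the bimonotone and partially convex classes.

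## 1 Introduction

Function-on-function regression (FOFR) describes the effect of a predictor curve $X(s)$ on a response curve $Y(t)$ through a surface $\beta(s,t)$. Recovering this surface is an ill-posed problem in $s$ and a smoothing problem in $t$. Optimal rates are well understood when $\beta$ has prescribed coefficient decay or lies in a reproducing kernel Hilbert space. See Imaizumi and Kato (2018) for estimation, Sun et al. (2018) for prediction, and Yan and Yao (2026) for prediction from discretely observed curves.

Prior knowledge often concerns shape instead. Ghosal et al. (2022) introduced Bernstein polynomial estimators for shape-constrained functional regression and obtained consistency results. For surfaces they considered two restrictions, bimonotonicity and partial convexity, both of which are guaranteed by sign conditions on differences of the basis coefficients. Han, Park and Kim (2024) studied constraints on subintervals for univariate coefficients, and Durbán et al. (2026) developed conic P-spline methods that include FOFR. For directly observed surfaces, optimal rates are available under monotonicity (Chatterjee et al., 2018; Han et al., 2019) and joint convexity (Han and Wellner, 2016). Ki and Guntuboyina (2025) compare several multivariate notions of concavity and note that the coordinate-wise one has received little study. To our knowledge, no minimax rate is known for a shape-constrained FOFR surface. In particular, it is not known whether the convenient constraint, partial convexity, is as informative as convexity itself.

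In this article, we answer that question by finding the exact order of the minimax risk under all three constraints. The answer depends on the smoothness $a$ of the predictor. With a bounded number of measurements per curve, both convex classes have rate $n^{-2/(3+a)}$ up to the Brownian value $a=1$. Beyond it, the partially convex rate becomes $n^{-3/(4+2a)}$. The jointly convex class keeps the first rate up to $a=2$ and then has rate $n^{-6/(7+4a)}$. Measuring each response curve more often closes the gap, and we determine how often is enough.

Several earlier ideas enter the analysis. Changes of exponent in inverse problems are familiar for Besov classes (Donoho, 1995; Benhaddou et al., 2013), and edges in such problems were studied by Candès and Donoho (2002) and Goldenshluger and Zeevi (2006). Transitions in the sampling frequency appear in Cai and Yuan (2011). Bounding a shape-restricted function by local averages follows Dümbgen (2003) and Cai and Low (2015), and comparing intervals across scales follows Goldenshluger and Nemirovski (1997). Our weights are of minimax linear type (Donoho, 1994; Hirshberg and Wager, 2021). For joint convexity we use the regions of Macbeath (1952), whose hierarchies are a tool in computational geometry (Arya et al., 2017). The main new steps are to follow these regions using noisy indirect data, and to integrate the resulting local risk without losing a logarithm.

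Section 2 gives the model, the estimators and the results. Section 3 evaluates the rates for common predictor processes, and Section 4 discusses their scope. Proofs are in the Appendices.

## 2 Methodology

### 2.1 Modeling Framework

For subject $i=1,\dots,n$ we observe a predictor curve $X_i$ and responses
$$
Y_{ik}=\int_0^1X_i(s)\,\beta(s,T_{ik})\,ds+\epsilon_{ik},\qquad k=1,\dots,m, \tag{1}
$$
at times $T_{ik}\in[0,1]$. Here $n\ge2$, $m\ge1$, and the intercept is taken to be zero. The *design* is the collection of all $X_i$ and $T_{ik}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L_2$ inner products and norms. For $g\in L_2[0,1]$, extended by zero and with Fourier transform $\hat g$, let
$$
\|g\|_{-a}^2=\int_{\mathbb R}|\hat g(\nu)|^2(1+\nu^2)^{-a}\,d\nu .
$$

#### Constraints

All surfaces are Borel functions on $[0,1]^2$ with $|\beta|\le1$.

- **Bivariate monotonicity.** The class $\mathcal M$ contains the surfaces that are non-decreasing in each argument.
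- **Partial convexity.** The class $\mathcal P$ contains the surfaces that are convex and 1-Lipschitz in each argument when the other is fixed.
- **Joint convexity.** The class $\mathcal C$ contains the members of $\mathcal P$ that are convex on the square.

### 2.2 Shape Constrained Estimation using Brackets

A shape restriction places the value of a surface between two linear functionals, which we call a *bracket*. We estimate brackets at all dyadic scales and combine them.

**Step 1 (extension).** We extend $\beta$ to a function $f$ on $\mathbb R^2$ with the same shape. For $\mathcal M$, put
$$
f(s,t)=\beta(s-\lfloor s\rfloor,\,t-\lfloor t\rfloor)+2\lfloor s\rfloor+2\lfloor t\rfloor .
$$
For $\mathcal P$ and $\mathcal C$, write $\bar u=\operatorname{dist}(u,2\mathbb Z)$ and put
$$
f(s,t)=\beta(\bar s,\bar t)+\Phi(s)+\Phi(t),\qquad \Phi(u)=u^2+2\int_0^u\lfloor v\rfloor\,dv .
$$
On $[0,1)^2$ we have $|f|\le3$ and $f-\beta$ is known, so it suffices to estimate $f$ there.

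**Step 2 (local averages).** Let $\varphi$ be a smooth, compactly supported kernel on $\mathbb R^2$. Map each unit cell that meets its support back to $[0,1]^2$. This gives
$$
\int f\varphi=c_\varphi+\int_{[0,1]^2}\beta\tilde\varphi,
$$
where $c_\varphi$ is known and $\tilde\varphi$ is a finite sum of reflected or translated copies of $\varphi$. We estimate $\int f\varphi$ by $c_\varphi+\sum_{i,k}\omega_{ik}Y_{ik}$. The weights are the least-norm minimizer of the convex criterion
$$
D(\omega)=B(\omega)^2+\sum_i\Big(\sum_k|\omega_{ik}|\Big)^2, \tag{2}
$$
where
$$
B(\omega)=\int_0^1\sup_{0\le u\le1}\Big|\sum_{i,k}\omega_{ik}X_i(s)1\{T_{ik}\le u\}-\int_0^u\tilde\varphi(s,t)\,dt\Big|\,ds .
$$
A hat on a linear combination of local averages means that each average is estimated in this way.

**Step 3 (brackets).** Fix $x=(s,t)\in[0,1)^2$. Let $h_j=2^{-j}$ and $J=\lceil\log_2n\rceil$. Let $\kappa$ be a smooth even density supported on $[-1,1]$. Let $K$ be a smooth radial density supported on the unit disc $\mathbb D$ and positive in its interior. For $h,h'\ge0$ and an ellipse $E=A\mathbb D$, define
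$$
f_{h,h'}(x)=\iint f(s+hu,t+h'v)\kappa(u)\kappa(v)\,du\,dv,\qquad f_E(x)=\int f(x+Az)K(z)\,dz .
$$
For $1\le j\le J$ and $h=h_j$, the brackets are as follows, with evaluation at $x$ unless shown otherwise.

| Class | $L_j$ | $U_j$ |
|---|---|---|
| $\mathcal M$ | $f_{h,h}(s-h,t-h)$ | $f_{h,h}(s+h,t+h)$ |
| $\mathcal P$ | $4f_{h,h}-2f_{h,2h}-f_{2h,h}$ | $f_{h,h}$ |
| $\mathcal C$ | $2f_{E_j}-f_{2E_j}$ | $f_{E_j}$ |

The ellipses $E_j$ come from Algorithm 1. There, $\mathcal E$ is a fixed maximal family of origin-centred ellipses in which no two distinct members satisfy $\frac12E\subset E'\subset2E$. The constant $Q$ depends only on $K$ and is specified in the proof of Lemma 5.

> **Algorithm 1: Choice of windows under joint convexity**
>
> 1. Set $E_0=\mathbb D$. Repeat steps 2 and 3 for $j=1,\dots,J$.
> 2. Take as candidates the finitely many $E\in\mathcal E$ with $Q^{-2}E_{j-1}\subset E\subset Q^2E_{j-1}$.
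> 3. Among candidates with $\hat f_{2E}(x)-\hat f_E(x)\le2h_j$, let $E_j$ have the largest area, breaking ties in a fixed order. If there is none, set $E_j=E_{j-1}$.

**Step 4 (clipping).** Put $[L_0,U_0]=[\hat L_0,\hat U_0]=[-3,3]$ and $\Pi_j(v)=\max\{\hat L_j,\min(v,\hat U_j)\}$. The estimate is
$$
\hat f(x)=\Pi_0\circ\Pi_1\circ\cdots\circ\Pi_J(0). \tag{3}
$$
Subtracting the known function $f-\beta$ gives $\hat\beta$.

### 2.3 Minimax Rates

Define
$$
r_{\mathcal P}=\min\Big\{\frac2{3+a},\frac3{4+2a}\Big\},\quad
r_{\mathcal C}=\min\Big\{\frac2{3+a},\frac6{7+4a}\Big\},\quad
r_0=\min\Big\{\frac4{5+2a},\frac3{3+2a}\Big\},
$$
and
$$
\begin{aligned}
\rho(\mathcal M)&=(nm)^{-1/(2+2a)}+n^{-1/(1+2a)},\\
\rho(\mathcal P)&=(nm)^{-r_{\mathcal P}}+n^{-r_0},\\
\rho(\mathcal C)&=(nm)^{-r_{\mathcal C}}+n^{-r_0}.
\end{aligned}
$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$, the fixed kernels and the constant $C_1$ below.

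**Theorem 1.** *In model (1), assume the following.*

- **(H1)** *The $X_i$ are i.i.d. copies of a measurable process $X$. The $T_{ik}$ are i.i.d. uniform on $[0,1]$ and independent of the predictors.*
- **(H2)** *For some $a>1/2$ and all $g\in L_2[0,1]$, $\;C_1^{-1}\|g\|_{-a}^2\le \mathbb E\langle X,g\rangle^2\le C_1\|g\|_{-a}^2$.*
- **(H3)** *$\mathbb E\|X\|^4\le C_1$, and $\mathbb E\langle X,g\rangle^4\le C_1(\mathbb E\langle X,g\rangle^2)^2$ for all $g$.*
- **(H4)** *Given the design, the errors have mean zero and variance at most one, and the error vectors of different subjects are independent.*

*Let $\mathcal F\in\{\mathcal M,\mathcal P,\mathcal C\}$.*

*(a) The estimator of Section 2.2 for $\mathcal F$ satisfies*
$$
\sup_{\beta\in\mathcal F}\mathbb E\|\hat\beta-\beta\|^2\lesssim\rho(\mathcal F).
$$

*(b) Suppose also that $\epsilon_{ik}=V_i+e_{ik}$, where all $V_i$ and $e_{ik}$ are independent $N(0,1/2)$ variables, independent of the design. Then, with the infimum over all estimators,*
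$$
\mathcal R(\mathcal F):=\inf_{\tilde\beta}\sup_{\beta\in\mathcal F}\mathbb E\|\tilde\beta-\beta\|^2\asymp\rho(\mathcal F).
$$

**Proof:** See Appendix A for (a) and Appendix B for (b).

**Corollary 1.** *In the setting of Theorem 1(b), let $n\to\infty$ with $m=m_n$ arbitrary. The ratio $\mathcal R(\mathcal P)/\mathcal R(\mathcal C)$ stays bounded if and only if $a\le1$ or $\liminf m/n^{\gamma}>0$, where*
$$
\gamma=\min\Big\{\frac{1+2a}{15+6a},\frac1{3+2a}\Big\}\le\frac16 .
$$

**Proof:** If $a\le1$, then $r_{\mathcal P}=r_{\mathcal C}$. If $a>1$, then $r_{\mathcal P}=3/(4+2a)<r_{\mathcal C}$. The ratio is then bounded exactly when $(nm)^{-r_{\mathcal P}}=O(n^{-r_0})$, and $r_0/r_{\mathcal P}-1=\gamma$. The largest value of $\gamma$ occurs at $a=3/2$. ∎

*Remark 1:* Condition (H2) is a link condition of the type used by Cardot and Johannes (2010). Conditions (H2) and (H3) hold for centred stationary Gaussian processes with spectral density comparable to $(1+\nu^2)^{-a}$. They also hold, with $a=1$, for Brownian motion with an independent standard normal starting value. Condition (H4) allows any dependence within a curve.

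*Remark 2:* The gap between the two convex classes is caused by creases. Along a diagonal crease smoothed over width $w$, both $\beta_{ss}$ and $\beta_{tt}$ are of order $1/w$. Partial convexity therefore permits independent bumps of height $w$ on $w\times w$ cells. If curvature along the crease is bounded, joint convexity requires such bumps to have length at least of order $\sqrt w$, which makes them easier to detect.

*Remark 3:* The rate for $\mathcal P$ is also attained by a shape-respecting Bernstein polynomial. Project $\hat\beta$ in $L_2$ onto the cone of order-$N$ tensor product polynomials whose Bernstein coefficients have nonnegative second differences in each index. The polynomial with coefficients $\beta(k_1/N,k_2/N)$ lies in this cone and is uniformly within $N^{-1/2}$ of $\beta$. Projection is a contraction, so the error grows by at most $N^{-1/2}$. Any $N\ge n$ suffices.

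### 2.4 Linear Estimators and Common Grids

Call an estimator *linear* if it has the form $\sum_{i,k}Y_{ik}g_{ik}(s,t)$, where the functions $g_{ik}$ depend only on the design. Examples include unconstrained Bernstein, penalized spline and ridge estimators with tuning parameters chosen without using the responses.

**Theorem 2.** *In the setting of Theorem 1(b), every linear estimator $\tilde\beta$ satisfies*
$$
\begin{aligned}
\sup_{\mathcal P}\mathbb E\|\tilde\beta-\beta\|^2&\gtrsim(nm)^{-3/(5+2a)}+n^{-3/(4+2a)},\\
\sup_{\mathcal M}\mathbb E\|\tilde\beta-\beta\|^2&\gtrsim(nm)^{-1/(3+2a)}+n^{-1/(2+2a)} .
\end{aligned}
$$

Each exponent is strictly smaller than its counterpart in Theorem 1. The next result shows that the gap in Corollary 1 disappears when all subjects share an equispaced grid.

**Corollary 2.** *In the setting of Theorem 1(b), replace the random times by $T_{ik}=(k-1)/(m-1)$, with $m\ge2$. Then $\mathcal R(\mathcal P)\asymp\mathcal R(\mathcal C)\asymp n^{-r_0}+m^{-3}$.*

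**Proof:** Theorem 2 and Corollary 2 are proved in Appendix C.

## 3 Illustrative Scenarios

Table 1 evaluates the results for three Gaussian predictors with randomly timed responses. The first four numerical columns give the exponent $r$ in the rate $n^{-r}$ when $m$ is bounded.

| Scenario | $a$ | $\mathcal M$ | Linear, over $\mathcal P$ | $\mathcal P$ | $\mathcal C$ | $m$ needed for equal convex rates |
|---|---|---|---|---|---|---|
| A: Ornstein–Uhlenbeck | $a=1$ | $1/4$ | at most $3/7$ | $1/2$ | $1/2$ | $1$ |
| B: Matérn $3/2$ | $a=2$ | $1/6$ | at most $1/3$ | $3/8$ | $2/5$ | $n^{1/7}$ |
| C: Matérn $5/2$ | $a=3$ | $1/8$ | at most $3/11$ | $3/10$ | $6/19$ | $n^{1/9}$ |

Table 1: Consequences of Theorems 1 and 2 and Corollary 1.

Scenario A lies at the transition for $\mathcal P$, and Scenario B at the transition for $\mathcal C$.

## 4 Discussion

We have determined the minimax risk in FOFR under bimonotonicity, partial convexity and joint convexity. The results largely support the use of partial convexity. It loses nothing in rate for rough predictors, on a common grid, or with at least $n^{1/6}$ random measurements per curve. For smooth predictors and a bounded number of random measurements, joint convexity improves the rate by a power of $n$.

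We have assumed fully observed predictors and known bounds on the surface and, in the convex cases, on its slopes. The estimators were designed to establish rates. Their constants have not been optimized, and their finite sample performance has not been studied. We do not claim that constrained Bernstein least squares attains these rates, and it would be useful to know whether it does.

## Appendix A: Proof of Theorem 1(a)

### Preliminary lemmas

**Lemma 1.** *For $\beta\in\mathcal M$, $f$ is bimonotone. For $\beta\in\mathcal P$ (respectively $\mathcal C$), $f-s^2-t^2$ is partially (respectively jointly) convex, and $f$ is Lipschitz on bounded sets uniformly in $\beta$. In every case $L_j\le f(x)\le U_j$.*

**Proof:** For $\mathcal M$, the added jump of 2 at each integer offsets any downward jump of the periodic extension. The bracket then follows from monotonicity.

For the convex classes, fix integers $i,k$. On $(i-1,i+1)\times(k-1,k+1)$, the function $f-s^2-t^2$ differs by an affine function from $\chi(|s-i|,|t-k|)$, where $\chi(u,v)$ is $u+v$ plus a reflected copy of $\beta$. The function $\chi$ has the convexity of $\beta$, and it is non-decreasing in each argument by the Lipschitz bound. The composition therefore has the same convexity. These open squares cover the plane. The Lipschitz property is immediate.

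If $g$ is convex and $u$ is a bounded symmetric random vector, then
$$
2\mathbb Eg(u)-\mathbb Eg(2u)\le g(0)\le\mathbb Eg(u).
$$
This proves the bracket for $\mathcal C$. Applied one coordinate at a time, it gives $f\le f_{h,0}\le f_{h,h}$ and
$$
f\ge2f_{h,0}-f_{2h,0}\ge2(2f_{h,h}-f_{h,2h})-f_{2h,h},
$$
which is the bracket for $\mathcal P$. ∎

**Lemma 2.** *Let $\varphi(y)=(w\ell)^{-1}K_0(A^{-1}(y-y_0))$, where $K_0$ is $K$ or $\kappa\otimes\kappa$ and $A=\begin{pmatrix}w&\tau\\0&\ell\end{pmatrix}$ with $w,\ell>0$. If the support of $\varphi$ lies in a fixed bounded set, the estimator in Step 2 has mean squared error at most a constant times*
$$
\sigma^2(w,\ell):=w^{-1-2a}\Big(\frac1n+\frac1{nm\ell}\Big).
$$

**Proof:** For a signed measure $\Lambda$ on $[0,1]$ and a function $g$ of bounded variation,
$$
\Big|\int g\,d\Lambda\Big|\le\{|g(1)|+\mathrm{TV}(g)\}\sup_u|\Lambda[0,u]| .
$$
Each section $\beta(s,\cdot)$ has variation at most 2. Given the design, the bias is thus at most $3B(\omega)$ in absolute value. By (H4), the conditional variance is at most the second term in (2). Since the chosen weights minimize $D$, it suffices to exhibit weights with $\mathbb ED(\omega)\lesssim\sigma^2(w,\ell)$.

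Let $\eta(t)$ be the Sobolev $H^a(\mathbb R)$ norm of $\tilde\varphi(\cdot,t)$. Boundedly many copies of $\varphi$ make up $\tilde\varphi$, and $w\lesssim1$. By scaling, $\eta\lesssim\ell^{-1}w^{-1/2-a}$, and $\eta$ vanishes outside a set of measure $O(\ell)$.

By (H2), $|\langle\tilde\varphi(\cdot,t),g\rangle|\lesssim\eta(t)(\mathbb E\langle X,g\rangle^2)^{1/2}$. The Riesz theorem gives $\xi(t)$ in the closed span of the variables $\langle X,g\rangle$ such that
$$
\mathbb E\{\xi(t)X(s)\}=\tilde\varphi(s,t)\ \text{ for a.e. }s\in[0,1],\qquad \mathbb E\xi(t)^2\lesssim\eta(t)^2 .
$$
By (H3) and Fatou's lemma, $\mathbb E\xi(t)^4\lesssim\eta(t)^4$. The process $\xi$ is mean-square continuous, so we may take a jointly measurable version. Write $\xi_i$ for its copy based on $X_i$.

Take $\omega_{ik}=\xi_i(T_{ik})/(nm)$ and put $W_i=m^{-1}\sum_k|\xi_i(T_{ik})|$. Conditioning on the times and using the Cauchy–Schwarz and Minkowski inequalities gives
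$$
\mathbb E\{W_1^2(1+\|X_1\|^2)\}\lesssim\mathbb E\Big\{\frac1m\sum_k\eta(T_{1k})\Big\}^2\le\Big(\int\eta\Big)^2+\frac1m\int\eta^2\lesssim n\sigma^2(w,\ell). \tag{4}
$$
The second term of (2) has mean $\mathbb EW_1^2/n$, which (4) controls.

For the first term we use the following maximal inequality. If $S_i(u)$ are i.i.d. nonnegative, non-decreasing, right-continuous processes on $[0,1]$, then
$$
\mathbb E\sup_u\Big|\frac1n\sum_i\{S_i(u)-\mathbb ES_i(u)\}\Big|^2\lesssim\frac{\mathbb ES_1(1)^2}n .
$$
This is a special case of Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), because nested subgraphs form a VC class.

For a.e. $s$, the expression inside the supremum in $B(\omega)$ is a centred average of $n$ i.i.d. processes. Each is a difference of two processes of the above kind, bounded by $W_i|X_i(s)|$. Integrating over $s$ gives $\mathbb EB(\omega)^2\lesssim\mathbb E(W_1^2\|X_1\|^2)/n$, and (4) completes the proof. ∎

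**Lemma 3.** *Let $\Delta_j=U_j-L_j$ and $z_j=\max(|\hat L_j-L_j|,|\hat U_j-U_j|)$. For every $0\le j\le J$,*
$$
|\hat f(x)-f(x)|\le\Delta_j+\max_{i\le j}z_i .
$$

**Proof:** By Lemma 1, every $v$ satisfies $|\Pi_j(v)-f(x)|\le\Delta_j+z_j$. Also,
$$
\min\{v,f(x)-z_i\}\le\Pi_i(v)\le\max\{v,f(x)+z_i\},
$$
so $|\Pi_i(v)-f(x)|\le\max\{|v-f(x)|,z_i\}$. Apply this for $i=j-1,\dots,0$ in (3). ∎

**Lemma 4.** *Let $p,q>0$ be fixed, with*
$$
r=r(p,q):=\min\Big\{\frac4{2p+q},\frac3{p+q}\Big\}<1.
$$
*Suppose positive sequences satisfy $w_j^2\lesssim\delta_j\lesssim w_j$, and that $y_j=\delta_jw_j^2$ satisfies $y_{j+1}\le y_j/2$. Then for every $A>0$,*
$$
\sum_jy_j\min(1,A\delta_j^{-p}w_j^{-q})\lesssim A^r .
$$

**Proof:** We have the identities
$$
y^{(2p+q)/4}=\delta^pw^q(w^2/\delta)^{(2p-q)/4},\qquad y^{(p+q)/3}=\delta^pw^q(\delta/w)^{(q-2p)/3}.
$$
Use the first if $q\le2p$ and the second otherwise. In both cases $y_j^{1/r}\lesssim\delta_j^pw_j^q$. The sum is therefore at most a constant times $\sum_j\min(y_j,Ay_j^{1-1/r})$. Splitting at $y_j=A^r$ leaves two sums dominated by geometric series. ∎

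The three exponents of Section 2.3 are
$$
r_0=r(2,1+2a),\qquad r_{\mathcal P}=r(2,2+2a),\qquad r_{\mathcal C}=r(5/2,1+2a).
$$

### Bivariate monotonicity and partial convexity

Put $\sigma_j=\sigma(h_j,h_j)$. Then $2\sigma_j\le\sigma_{j+1}\lesssim\sigma_j$, $\sigma_1^2\lesssim1/n$ and $\sigma_J\ge1$. For these two classes the brackets are non-random. Lemmas 2 and 3 bound the mean squared error at $x$ by a constant times $\Delta_j^2+\sigma_j^2$, for each $j\ge1$.

Choose the first $j\ge1$ with $\Delta_j\le\sigma_j$. If there is none, choose $j=J$, where $\Delta_J\lesssim1\le\sigma_J$. When $j>1$ we have $\sigma_j\lesssim\sigma_{j-1}=\min(\Delta_{j-1},\sigma_{j-1})$. Consequently
$$
\mathbb E\|\hat\beta-\beta\|^2\lesssim\frac1n+\sum_{j=1}^J\int_{[0,1]^2}\min\{\Delta_j(x),\sigma_j\}^2dx. \tag{5}
$$

**The class $\mathcal M$.** Here
$$
0\le\Delta_j(s,t)\le f(s+2h_j,t+2h_j)-f(s-2h_j,t-2h_j)\lesssim1.
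$$
The integral of the middle expression is the difference of the integrals of $f$ over two squares whose symmetric difference has area $O(h_j)$. Hence $\int\Delta_j\lesssim h_j$, and the sum in (5) is at most a constant times
$$
\sum_jh_j\min\{1,\ n^{-1/2}h_j^{-1/2-a}+(nm)^{-1/2}h_j^{-1-a}\}\lesssim\rho(\mathcal M).
$$
The last step uses $a>1/2$ and the bound $\sum_jh_j\min(1,Ah_j^{-p})\lesssim A^{1/p}$ for $p>1$.

**The class $\mathcal P$.** The distributional derivatives $f_{ss}$ and $f_{tt}$ are positive measures. Let $\mu$ be their sum, let $S=[-2,2]^2$, and put $b_j(x)=\mu(x+h_jS)$. By Lemma 1, $h_j^2\lesssim b_j(x)\lesssim h_j$ for $x$ in bounded sets.

A convex function of one variable satisfies
$$
\tfrac12\{g(u)+g(-u)\}-g(0)\le\tfrac u2\,g''([-u,u]),\qquad u>0. \tag{6}
$$
Apply (6) in $t$ and average in $s$. With $h=h_j$, this gives
$$
f_{h,2h}-f_{h,h}\le f_{h,2h}-f_{h,0}\le\|\kappa\|_\infty b_j(x).
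$$
The same holds with the coordinates exchanged. Therefore
$$
\Delta_j=2(f_{h,2h}-f_{h,h})+(f_{2h,h}-f_{h,h})\lesssim b_j(x).
$$

Write $\min(b_j,\sigma_j)^2=b_j\cdot b_j\min(1,\sigma_j^2/b_j^2)$, and express the first factor as $\int1\{x\in y+h_jS\}\,\mu(dy)$. Substituting $x=y+h_jz$ bounds the sum in (5) by a constant times
$$
\int_{[-1,2]^2}\int_S\sum_j\delta_jh_j^2\min(1,\sigma_j^2/\delta_j^2)\,dz\,\mu(dy),\qquad\delta_j=\mu\big(y+h_j(z+S)\big).
$$
The set $z+S$ is convex and contains the origin, so $\delta_j$ is non-increasing in $j$. Moreover,
$$
\sigma_j^2/\delta_j^2=n^{-1}\delta_j^{-2}h_j^{-1-2a}+(nm)^{-1}\delta_j^{-2}h_j^{-2-2a}.
$$
Lemma 4, applied to each term with $w_j=h_j$, bounds the inner sum by a constant times $\rho(\mathcal P)$. Since $\mu([-1,2]^2)\lesssim1$, the result for $\mathcal P$ follows.

### Joint convexity

Define
$$
G(u)=\tfrac12\{f(x+u)+f(x-u)\}-f(x),\qquad M_j=M_j(x)=\{u:G(u)\le h_j\}.
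$$
The sets $M_j$ are projections of Macbeath regions of the epigraph of $f$. The function $G$ is even and convex, with $G(0)=0$ and $G(u)\ge|u|^2$. Thus the $M_j$ are symmetric convex bodies, and
$$
\tfrac12M_{j-1}\subset M_j\subset M_{j-1}\subset\mathbb D .
$$
For a symmetric convex body $M$, put
$$
w(M)=\max\{u_1:(u_1,0)\in M\},\qquad\ell(M)=\max\{u_2:(u_1,u_2)\in M\},
$$
and write $\sigma(M)=\sigma(w(M),\ell(M))$. Both lengths increase under inclusion and scale linearly under dilation. Every centred ellipse is $A\mathbb D$ for a matrix $A$ as in Lemma 2, and these lengths are then the diagonal entries of $A$.

**Lemma 5.** *There is a constant $Q$, depending only on $K$, such that for $\beta\in\mathcal C$,*
$$
\mathbb E\{\hat f(x)-f(x)\}^2\lesssim n^{-2}+\sum_{j=1}^J\min\{h_j^2,\sigma^2(M_j(x))\}.
$$

**Proof:** Write $\Delta(E)=f_{2E}(x)-f_E(x)$. We first record three facts.

(i) *Every symmetric convex body $M$ admits $E\in\mathcal E$ with $2E\subset M\subset12E$.* John's theorem gives an ellipse $E'$ with $E'\subset M\subset\sqrt2E'$. Maximality of $\mathcal E$ gives a member between $E'/8$ and $E'/2$.

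(ii) *The number of $E\in\mathcal E$ with $L^{-1}M\subset E\subset LM$ is bounded in terms of $L$.* Map $E'$ linearly to the disc. The ellipses in question then lie in a fixed compact family, and the separation condition defining $\mathcal E$ is unchanged.

(iii) *If $2E\subset M_j$, then $\Delta(E)\le h_j$. Conversely, there is $c_0=c_0(K)>0$ such that $\Delta(E)\le3h_j$ implies $c_0E\subset M_j$.* Since $K$ is even,
$$
\Delta(E)=\int\{G(2Az)-G(Az)\}K(z)\,dz,
$$
which proves the first statement. For the second, $G(2u)\ge2G(u)$ gives $\int G(Az)K(z)\,dz\le3h_j$. If $|z_0|\le1/4$, Jensen's inequality on the disc of radius $1/4$ about $z_0$ gives $G(Az_0)\le C_Kh_j$ for a constant $C_K\ge1$, because $K$ is bounded below on $\mathbb D/2$. By convexity, any $c_0\le1/(4C_K)$ works.

Decrease $c_0$ so that also $c_0\mathbb D\subset M_0$, using the uniform Lipschitz bound on $f$. Set $Q=72\pi/c_0$. Define the non-random family
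$$
\mathcal E_j=\{E\in\mathcal E:Q^{-4}M_j\subset E\subset Q^4M_j\}
$$
and the error
$$
Z_j=\max_{E\in\mathcal E_j}\big(|\hat f_E-f_E|+|\hat f_{2E}-f_{2E}|\big).
$$
By (ii) and Lemma 2, $\mathbb EZ_j^2\lesssim\sigma^2(M_j)$.

Let $j^*$ be the first $j\ge1$ with $Z_j>h_j$, or $J+1$ if there is none. We claim that for $1\le j<j^*$,
$$
E_j\in\mathcal E_j,\qquad\Delta(E_j)\le3h_j,\qquad Q^{-1}E_j\subset M_j\subset QE_j. \tag{7}
$$
The last property holds for $j=0$. Suppose it holds for $j-1$. Then every candidate at step $j$ belongs to $\mathcal E_j$. Choose $E^*$ by applying (i) to $M_j$. It is a candidate, since
$$
(24Q)^{-1}E_{j-1}\subset E^*\subset QE_{j-1}.
$$
It passes the test in Algorithm 1, by (iii) and $Z_j\le h_j$. The selected ellipse therefore satisfies $\Delta(E_j)\le3h_j$ and $\operatorname{area}(E_j)\ge\operatorname{area}(M_j)/144$. By (iii), $c_0E_j\subset M_j$.

Now map $E_j$ linearly to the unit disc. If $u\in M_j$, then $M_j$ contains a rhombus with diagonals $2|u|$ and $2c_0$. Hence $2c_0|u|\le144\pi$, that is, $|u|\le Q$. This proves (7).

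Apply Lemma 3 at $j^*-1$. We have $\Delta_{j^*-1}\le6h_{j^*-1}$, including when $j^*=1$. For $1\le i<j^*$ we have $z_i\le2Z_i=2\min(h_i,Z_i)$. If $j^*\le J$, then $h_{j^*-1}=2\min(h_{j^*},Z_{j^*})$. It follows that
$$
\{\hat f(x)-f(x)\}^2\lesssim h_J^2+\sum_{j=1}^J\min(h_j^2,Z_j^2).
$$
Taking expectations proves the lemma. ∎

**Lemma 6.** *For $\beta\in\mathcal C$,*
$$
\sum_{j=1}^J\int_{[0,1]^2}\min\{h_j^2,\sigma^2(M_j(x))\}\,dx\lesssim\rho(\mathcal C).
$$

**Proof:** Mollify $f$ to obtain a smooth $g$ with $|g-f|\le h_J/4$ on $[-1,2]^2$. The function $g-s^2-t^2$ is convex, and $g$ has uniform Lipschitz bounds on bounded sets. Put $\delta_j=h_j/2$. Then
$$
\tfrac12\{g(x+u)+g(x-u)\}-g(x)\le\delta_j\quad\Longrightarrow\quad u\in M_j(x), \tag{8}
$$
because the left side forces $|u|\le1$ and differs from $G(u)$ by at most $h_J/2$.

*Change of variable.* For a slope $c\in\mathbb R$, let
$$
F_c(t)=\min_s\{g(s,t)-cs\},
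$$
with minimizer $s_c(t)$. Both functions are smooth, since $g_{ss}\ge2$. Partial minimization preserves joint convexity, so $F_c''\ge2$.

The set $\{s:g(s,t)-cs\le F_c(t)+\delta_j\}$ is an interval $[s_-,s_+]$. Denote its midpoint by $\zeta_j(c,t)$ and its half-length by $w_j(c,t)$. Then $w_j^2\le\delta_j$, and $w_j$ is non-increasing in $j$ for fixed $(c,t)$.

Differentiate $g(s_\pm,t)-cs_\pm=F_c(t)+\delta_j$ in $c$, using $\partial_cF_c=-s_c$. Convexity gives $\{g_s(s_\pm,t)-c\}(s_\pm-s_c)\ge\delta_j$, so
$$
0<\partial_cs_\pm=\frac{s_\pm-s_c}{g_s(s_\pm,t)-c}\le\frac{4w_j^2}{\delta_j}. \tag{9}
$$
Also $|\zeta_j-s_c|\le1$, and $s_c$ ranges over $\mathbb R$. Thus $c\mapsto\zeta_j(c,t)$ is an increasing diffeomorphism of $\mathbb R$, with derivative bounded as in (9).

If $(\zeta_j,t)\in[0,1]^2$, then $s_c\in[-1,2]$, so $|c|=|g_s(s_c,t)|\le C_0$ for an absolute constant $C_0$. For all $|c|\le C_0$ and $t\in[-1,2]$, we have $|s_c(t)|\le|c-g_s(0,t)|/2\lesssim1$. The Lipschitz bounds then give
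$$
\delta_j\lesssim w_j(c,t),\qquad|F_c'(t)|=|g_t(s_c(t),t)|\lesssim1. \tag{10}
$$

*Size of $M_j$.* For $t\in[0,1]$, define
$$
\lambda(c,t)=\sup_{0<v\le1}\frac1{2v}\int_{t-v}^{t+v}F_c''\ \ge2,\qquad\ell=\sqrt{\delta_j/\lambda(c,t)}\le1 .
$$
We show that at $x=(\zeta_j(c,t),t)\in[0,1]^2$,
$$
w(M_j(x))\ge w_j(c,t),\qquad\ell(M_j(x))\ge\ell/2. \tag{11}
$$
Let $\tilde g(s',t')=g(s',t')-cs'-F_c(t)$. It differs from $g$ by an affine function, and $\tilde g(x)\ge0$. By (8), $u\in M_j(x)$ whenever the average of $\tilde g(x\pm u)$ is at most $\delta_j$. Taking $u=(w_j,0)$ proves the first inequality.

For the second, put $P_\pm=(s_c(t\pm\ell),t\pm\ell)$. By (6),
$$
\tfrac12\{\tilde g(P_+)+\tilde g(P_-)\}=\tfrac12\{F_c(t+\ell)+F_c(t-\ell)\}-F_c(t)\le\ell^2\lambda=\delta_j .
$$
By joint convexity, the midpoint $P$ of $P_\pm$ lies in $[s_-,s_+]\times\{t\}$. So does its mirror image $P'=2x-P$, and hence $\tilde g(P')\le\delta_j$. For $u=(P_+-P_-)/4$ we have $x\pm u=(P_\pm+P')/2$. Convexity shows that the average of $\tilde g(x\pm u)$ is at most $\delta_j$. The second coordinate of $u$ is $\ell/2$, which proves (11).

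*Summation.* In the $j$th integral, substitute $s=\zeta_j(c,t)$. By (9) and (11), the sum in the lemma is at most a constant times
$$
\int_{-C_0}^{C_0}\int_0^1\sum_j\delta_jw_j^2\min\Big\{1,\ \frac1{n\,\delta_j^{2}w_j^{1+2a}}+\frac{\sqrt{\lambda(c,t)}}{nm\,\delta_j^{5/2}w_j^{1+2a}}\Big\}\,dt\,dc .
$$
For fixed $(c,t)$, the hypotheses of Lemma 4 follow from $w_j^2\le\delta_j$, (10) and the monotonicity of $w_j$. The inner sum is therefore at most a constant times
$$
n^{-r_0}+(nm)^{-r_{\mathcal C}}\lambda(c,t)^{r_{\mathcal C}/2}.
$$
The Hardy–Littlewood weak-type inequality and (10) give
$$
\big|\{t\in[0,1]:\lambda(c,t)>v\}\big|\lesssim v^{-1}\int_{-1}^2F_c''\lesssim v^{-1}.
$$
Since $r_{\mathcal C}/2<1$, we have $\int_0^1\lambda^{r_{\mathcal C}/2}dt\lesssim1$ uniformly in $|c|\le C_0$. ∎

Lemmas 5 and 6 complete the proof of Theorem 1(a).

## Appendix B: Proof of Theorem 1(b)

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Suppose a class contains all surfaces $\beta_\circ+\sum_b\theta_bb$ with $\theta_b\in\{0,1\}$, where the bumps $b$ have disjoint supports. If the Kullback–Leibler divergence between hypotheses differing in one bump is bounded by a constant, then the minimax risk is at least a constant times $\sum_b\|b\|^2$.

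Let $\psi$ be the $\lceil a\rceil$th derivative of a nonzero smooth function supported in $(0,1)$. On a $w\times\ell$ cell with lower left corner $(s_0,t_0)$, use the bump
$$
b(s,t)=c_1\delta\,\psi\Big(\frac{s-s_0}w\Big)\psi\Big(\frac{t-t_0}\ell\Big),
$$
where $c_1>0$ is a small constant. A *$t$-free* bump omits the last factor and has $\ell=1$. In both cases $\|b\|^2\asymp\delta^2w\ell$. Since $\int|\hat\psi(\nu)|^2|\nu|^{-2a}d\nu<\infty$, scaling and (H2) give
$$
\int_0^1\mathbb E\langle X,b(\cdot,t)\rangle^2dt\lesssim w^{2a}\|b\|^2 .
$$
Each subject has error covariance $\Sigma=\frac12(I+\mathbf 1\mathbf 1^{T})$, for which $\Sigma^{-1}\preceq2I$ and $\mathbf 1^T\Sigma^{-1}\mathbf 1\le2$. The divergence due to one bump therefore satisfies
$$
\mathrm{KL}\lesssim nm\,\delta^2w^{1+2a}\ell,\qquad\text{and}\qquad\mathrm{KL}\lesssim n\,\delta^2w^{1+2a}\ \text{ for a $t$-free bump.} \tag{12}
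$$

Let $w\le1/2$ and $H(u)=\sqrt{u^2+w^2}$. Then $|H'|\le1$, $H''>0$, and $H''(u)\ge1/(3w)$ for $|u|\le w$. In each family of Table 2, place disjoint cells in the indicated part of the unit square so that they cover a fixed fraction of its area.

| | Class | $4\beta_\circ$ | Region | $\delta$ | $\ell$ | KL bound | $\sum_b\lVert b\rVert^2$ |
|---|---|---|---|---|---|---|---|
| 1 | $\mathcal C$ | $s^2+t^2$ | whole square | $w^2$ | $w$ | $nm\,w^{6+2a}$ | $w^4$ |
| 2 | $\mathcal C$ | $s^2+t^2$ | whole square | $w^2$ | $t$-free | $n\,w^{5+2a}$ | $w^4$ |
| 3 | $\mathcal C$ | $H(s-\frac12)+t^2$ | $\lvert s-\frac12\rvert\le w$ | $w$ | $\sqrt w$ | $nm\,w^{7/2+2a}$ | $w^3$ |
| 4 | $\mathcal C$ | $H(s-\frac12)$ | $\lvert s-\frac12\rvert\le w$ | $w$ | $t$-free | $n\,w^{3+2a}$ | $w^3$ |
| 5 | $\mathcal P$ | $H(s-t)$ | $\lvert s-t\rvert\le w$ | $w$ | $w$ | $nm\,w^{4+2a}$ | $w^3$ |
| 6 | $\mathcal M$ | $H'(s+t-1)$ | $\lvert s+t-1\rvert\le w$ | $1$ | $w$ | $nm\,w^{2+2a}$ | $w$ |
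| 7 | $\mathcal M$ | $H'(s-\frac12)$ | $\lvert s-\frac12\rvert\le w$ | $1$ | $t$-free | $n\,w^{1+2a}$ | $w$ |

Table 2: Families for the lower bounds. The last two columns are given up to constants.

For small $c_1$, all hypotheses lie in the stated class, as follows.

- In families 1 and 3, put $\Lambda=\sqrt\delta\operatorname{diag}(1/w,1/\ell)$. The Hessian of a bump is $c_1\Lambda\Psi\Lambda$ for a bounded symmetric matrix function $\Psi$. On the cells, the Hessian of $\beta_\circ$ is at least $\Lambda^2/12$. Their sum is positive semidefinite.
- In families 2 and 4, the bumps change only $\beta_{ss}$ among the second derivatives. The change is $O(c_1\delta/w^2)$, whereas $(\beta_\circ)_{ss}\ge\delta/(12w^2)$ on the cells.
- In family 5, both pure second derivatives of $\beta_\circ$ are at least $1/(12w)$ on the cells, and those of the bumps are $O(c_1/w)$.
- In families 6 and 7, the same comparison applies to the first derivatives that the bumps change.

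Finally, $|\beta_\circ|\le1/2$ in all families, and its slopes are at most $1/2$ in families 1–5. The corresponding quantities for the bumps are $O(c_1)$.

In each row choose $w$ so that the KL bound is of constant order, for example $w=\frac12(nm)^{-1/(6+2a)}$ in row 1. Rows 1–4 give $\rho(\mathcal C)$. Since $\mathcal C\subset\mathcal P$, rows 1, 2, 4 and 5 give $\rho(\mathcal P)$. Rows 6 and 7 give $\rho(\mathcal M)$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

### Proof of Theorem 2

We randomize the position of the singularity, a standard device against linear estimators. Take families 4–7 of Table 2 with $1/w$ an integer. Divide the square into $w\times w$ cells, or into vertical strips of width $w$ for the $t$-free families.

Translate the ridge of $\beta_\circ$ to a uniformly chosen strip, diagonal of cells or antidiagonal of cells, as appropriate. Put bumps with independent symmetric signs on the chosen cells. The translated base surfaces are bounded by $3/4$, so the membership checks of Appendix B still apply. Each possible bump is present with probability $p\asymp w$.

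Condition on the design, and write $Y=\mathcal A\beta+\epsilon$ and $\tilde\beta=\mathcal SY$. Let $\Omega$ be the covariance matrix of $\epsilon$. For each possible bump put
$$
u_b=\frac{\langle\mathcal S\mathcal Ab,b\rangle}{\|b\|^2},\qquad I_b=(\mathcal Ab)^T\Omega^{-1}\mathcal Ab .
$$
The random signs remove all cross terms, so the average squared bias is at least $p\sum_b(1-u_b)^2\|b\|^2$. By Cauchy–Schwarz, $\operatorname{Var}\langle\mathcal S\epsilon,b\rangle\ge u_b^2\|b\|^4/I_b$. If $I_b=0$, then $u_b=0$ and we read this ratio as zero. The bumps are orthogonal, so the conditional Bayes risk is at least
$$
\sum_b\|b\|^2\Big\{p(1-u_b)^2+\frac{u_b^2}{I_b}\Big\}\ge\sum_b\frac{\|b\|^2}{p^{-1}+I_b}.
$$

Now $\mathbb EI_b=2\,\mathrm{KL}$. Choose $w$ so that the KL bound in Table 2 is of order $1/w$. By Jensen's inequality, the Bayes risk is at least a constant times $w\sum_b\|b\|^2\asymp w\delta^2$. Families 4, 5, 6 and 7 give, respectively,
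$$
n^{-3/(4+2a)},\qquad(nm)^{-3/(5+2a)},\qquad(nm)^{-1/(3+2a)},\qquad n^{-1/(2+2a)} .\qquad∎
$$

### Proof of Corollary 2

Let $d=1/(m-1)$ and $t_k=(k-1)d$. For the upper bound, fix $k$ and regard $\beta(\cdot,t_k)$ as a member of $\mathcal P$ that does not depend on $t$. Assign the single response $Y_{ik}$ to $n$ artificial independent uniform times. Condition (H4) holds, since it permits arbitrary dependence within a subject.

Apply Theorem 1(a) and average the estimate over $t$. This estimates $\beta(\cdot,t_k)$ with risk of order at most $n^{-2r_{\mathcal P}}+n^{-r_0}\lesssim n^{-r_0}$.

Interpolate these estimates linearly in $t$. If the slope of a convex function increases by $v_k$ over the $k$th grid interval, its interpolation error there is at most $dv_k/4$. For each section $\beta(s,\cdot)$ we have $\sum_kv_k\le2$, so the integrated squared interpolation error is at most $d^3/4$. Hence $\mathcal R(\mathcal P)\lesssim n^{-r_0}+m^{-3}$.

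For the lower bound, families 2 and 4 do not depend on the observation times and give $\mathcal R(\mathcal C)\gtrsim n^{-r_0}$. The surfaces $|t-d/2|$ and $\max(|t-d/2|,d/2)$ belong to $\mathcal C$, agree on the grid, and have squared distance $d^3/12$. Thus also $\mathcal R(\mathcal C)\gtrsim m^{-3}$. ∎
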